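# Sparse prolongations with the approximation property for all diagonally dominant Stieltjes matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximation property of multigrid theory is usually derived from elliptic regularity. We show that, up to logarithmic factors, it can be obtained with sparse prolongations from the sign pattern and the diagonal dominance of the matrix alone. Let $A$ be a diagonally dominant Stieltjes matrix of order $n$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. For every $N<n$ there is a nonnegative prolongation $p$, with $\mathcal O(N\log n)$ columns and $\mathcal O(n\log^3 n)$ nonzero entries in total, such that
$$\|A^{-1}-p\,(p^tAp)^{-1}p^t\|_2=\mathcal O(\log^5 n)\,/\,\lambda_{N+1}.$$
No prolongation with $N$ columns, even a dense one, does better than $1/\lambda_{N+1}$. The constants are absolute: nothing is assumed about the graph of $A$ or the size of its entries.

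We also show that, for any fine/coarse partitioning, the constant of the ideal prolongation is attained within a factor $1+\delta$ with $\mathcal O(\delta^{-2}n\log^5n)$ nonzero entries and logarithmically many unknowns per coarse node. Results of this kind are impossible for estimates of higher order, and for general positive definite matrices. These are existence results on the coarse grid correction; they do not include a cheap set-up or a smoother for the coarse levels.

**keywords:** algebraic multigrid, approximation property, M-matrices, sparse prolongation, numerical homogenization.

**AMS classification:** 65F10, 65N55, 05C50.

## 1 Introduction

We consider linear systems
$$A\mathbf u=\mathbf f \tag{1.1}$$
in which $A$ is a *diagonally dominant Stieltjes matrix*, that is, a symmetric positive definite matrix with nonpositive offdiagonal entries and nonnegative row sums. This class contains the 5 and 7 point discretizations of diffusion problems with arbitrary coefficients, and the grounded Laplacians of all connected weighted graphs.

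A prolongation $p$ has the (strong) *approximation property* with constant $K$ if
$$\mathbf f^t\left(A^{-1}-p\,(p^tAp)^{-1}p^t\right)\mathbf f\;\le\;K\,\mathbf f^t\mathbf f\qquad\forall\,\mathbf f . \tag{1.2}$$
The classical V cycle theory rests on this inequality, which is proved there by means of the $H^2$ regularity of the underlying PDE [6].

Notay [18] used an assumption of the same type to show that smoothing stabilizes the V cycle of algebraic multilevel block factorizations. These factorizations use implicitly the ideal prolongation, which is generally dense. Discussing strongly varying coefficients, he raised the possibility that the classical property might then be available only for a prolongation that is unknown or cannot be used in practice [18, §4.4]. Behind this remark lies a basic question: does (1.2), with a *sparse* $p$, require some regularity of the problem, or is it an algebraic property of M-matrices?

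Algebraic multigrid theory for M-matrices [4, 22] establishes the *weak* approximation property, $\min_{\mathbf v}|\mathbf u-p\mathbf v|^2\le K\,\mathbf u^tA\mathbf u$. It reproduces an eigenvector with small eigenvalue $\lambda$ with relative error $(K\lambda)^{1/2}$, whereas (1.2) gives $K\lambda$; see [24] for the two notions. Sparsified factorizations [12] apply to all the matrices considered here, but they give spectral equivalence, not an absolute bound like (1.2).

The closest earlier results come from numerical homogenization [5, 7, 13, 14, 20] and its algebraic counterparts [8, 9]. There, (1.2) is obtained without regularity, by localizing decaying basis functions or by solving local eigenproblems. The sparsity bounds depend on geometry: on a general graph, a patch of logarithmic radius may contain every node. Moreover, either the bounds or the number of coarse unknowns depend on the contrast and the arrangement of the coefficients.

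Here we show that, up to logarithms, the property is algebraic. For every matrix in the class and every $N<n$, some nonnegative $p$ with $\mathcal O(N\log n)$ columns and, on average, $\mathcal O(\log^3n)$ entries per row satisfies (1.2) with $K=\mathcal O(\log^5 n)/\lambda_{N+1}$ (Theorem 3.2). Likewise, the ideal prolongation of any fine/coarse partitioning can be matched within a factor $1+\delta$ by one that is sparse on average and has logarithmically many unknowns per coarse node (Theorem 3.1). To our knowledge, no nearly linear sparsity bound for (1.2) was known in this generality.

The proof uses no decay estimate. We regard a family of test vectors as a set of points in Euclidean space, and move these points by a random monotone map onto low dimensional simplices spanned by coarse points. Monotonicity and the sign pattern of $A$ then control the energy of the displacement.

Section 2 sets the framework, Section 3 contains the results and their proofs, and Section 4 discusses consequences and limitations.

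## 2 Block factorization and the approximation property

Throughout, $C$ denotes absolute constants, $|\cdot|$ the Euclidean norm, and $\mathbf e$ the vector of ones. A nonnegative matrix is *stochastic* if its row sums equal 1, and *substochastic* if they are at most 1.

Let $D=diag(d_i)$ be a positive diagonal matrix. The choice $D=I$ corresponds to (1.2), and $D=diag(A)$ to Jacobi smoothing as in [18, (3.20)]. For an $n\times q$ matrix $U$ with rows $U_i$ and a positive definite $M$, we write
$$\|U\|_M^2=\operatorname{tr}(U^tMU),\qquad \|U\|_1=\sum_i|U_i| .$$
The approximation constant of a prolongation is
$$K_D(p)=\max_{\mathbf f\ne0}\ \min_{\mathbf v}\ \frac{\|A^{-1}\mathbf f-p\mathbf v\|_A^2}{\|\mathbf f\|_{D^{-1}}^2}. \tag{2.1}$$
It depends only on the range of $p$. Once dependent columns are deleted, it is the smallest $K$ such that $A^{-1}-p(p^tAp)^{-1}p^t\le K D^{-1}$. Since the subtracted matrix has the rank of $p$,
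$$K_I(p)\ge 1/\lambda_{N+1}\qquad\text{if $p$ has $N$ columns.} \tag{2.2}$$
Equality holds when the columns are the first $N$ eigenvectors.

Sparsity is measured by the weighted mean row length
$$\overline{nz}_D(p)=\frac1V\sum_i d_i\,nz_i(p),\qquad V=\sum_i d_i ,$$
where $nz_i(p)$ is the number of nonzero entries in row $i$. Thus $p$ has $n\,\overline{nz}_I(p)$ nonzero entries.

Given a partitioning into fine nodes (block 1) and $N$ coarse nodes (block 2), let
$$p_A=\begin{pmatrix}-A_{11}^{-1}A_{12}\\ I\end{pmatrix},\qquad S=p_A^tAp_A=A_{22}-A_{21}A_{11}^{-1}A_{12}$$
be the ideal prolongation and the Schur complement. The block factorization of $A$ gives
$$A^{-1}=\begin{pmatrix}A_{11}^{-1}&0\\0&0\end{pmatrix}+p_AS^{-1}p_A^t, \tag{2.3}$$
so that $K_D(p_A)=\lambda_{\max}(A_{11}^{-1}D_1)$. Since $A_{11}^{-1}$ is nonnegative and $A\mathbf e\ge0$, the matrix $p_A$ is substochastic.

Finally, we add a ground node $0$ and put $w_{ij}=-a_{ij}\ge0$ for $i\neq j$, and $w_{i0}=w_{0i}=(A\mathbf e)_i\ge0$. With the convention $U_0=U_0'=0$,
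$$(AU)_i=\sum_{j\ne i}w_{ij}(U_i-U_j),\qquad \operatorname{tr}(U^tAU')=\sum_{0\le i<j\le n}w_{ij}\,\langle U_i-U_j,\,U_i'-U_j'\rangle . \tag{2.4}$$

## 3 Theoretical analysis

We begin with a geometric lemma. Random sampling approximates a convex combination by a sparse one, with an error proportional to the spread of the points [21]. This is not enough for (1.2), because smooth vectors have a spread much larger than their residual. In the lemma below, the spread is replaced by the defect in Jensen's inequality for a Lipschitz convex function, and the approximation depends monotonically on the point.

The proof uses proximal maps [17], power diagrams with prescribed masses [2], and the expression of the dimension of a face as a divergence, known in statistics from [16, 23]. It also uses Maurey's inequality [15]: if $g$ is a standard Gaussian vector and $\Omega$ a closed set, then
$$\mathbb E\exp\left(\tfrac14\operatorname{dist}(g,\Omega)^2\right)\le 1/\mathbb P(g\in\Omega). \tag{3.1}$$

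**Lemma 3.1** *Let $z_0,\dots,z_N\in\mathbb R^q$, $\ell=\log(4N+4)$ and $\tau>0$. There exist a random number $L$ with $\mathbb E L^2\le8\ell$, a random convex $L$-Lipschitz function $\Phi$ on $\mathbb R^q$, and a random map $\rho:\mathbb R^q\to\mathbb R^q$ such that $T(v)=v-\tau\rho(v)$ has the following properties.*

*(i) $\langle\rho(v)-\rho(v'),\,T(v)-T(v')\rangle\ge0$ for all $v,v'$.*

*(ii) For all $v$ and all probability vectors $(\pi_0,\dots,\pi_N)$,*
$$|\rho(v)|^2\le 2L^2+\frac4{\tau^2}\Big|v-\sum_k\pi_kz_k\Big|^2+\frac4\tau\Big(\sum_k\pi_k\Phi(z_k)-\Phi(v)\Big). \tag{3.2}$$

*(iii) $T(v)$ is a convex combination of $s(v)$ of the points $z_k$, where, for each fixed $v$,*
$$\mathbb E\,s(v)\le2+4\ell\;\mathbb E|\rho(v)|^2 . \tag{3.3}$$

**Proof** After removing repetitions, we have $m\le N+1$ distinct points. Let $g$ be a standard Gaussian vector in $\mathbb R^q$. For $h\in\mathbb R^m$ put
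$$\psi(y)=\max_k\left(\langle y,z_k\rangle-h_k\right).$$
We call $k$ *active* at $y$ if it attains the maximum, and let $\Omega_k$ be the set of $y$ at which $k$ is active.

The convex function $h\mapsto\mathbb E\psi(g)+\frac1m\sum_kh_k$ is unchanged when a constant is added to all $h_k$, and it is at least $\frac1m\sum_k h_k-\min_kh_k$. It therefore has a minimizer. Ties have probability zero, so its partial derivatives are $\frac1m-\mathbb P(g\in\Omega_k)$. We fix a minimizer $h$, for which all $\Omega_k$ have probability $1/m$.

Let $L=\max_k\operatorname{dist}(g,\Omega_k)$. By (3.1), $\mathbb E\exp(L^2/4)\le m^2$, whence $\mathbb EL^2\le8\ell$. Define
$$\Phi(v)=\max_{|r|\le L}\left(\langle r,v\rangle-\psi(g+r)\right),$$
which is convex and $L$-Lipschitz. For every $r$,
$$\langle r,z_k\rangle-\psi(g+r)\le h_k-\langle g,z_k\rangle,$$
with equality when $g+r\in\Omega_k$. Equality thus occurs for some $|r|\le L$, and the right hand side equals $\Phi(z_k)$. Consequently,
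$$\psi(g+r)\ge\langle r,z_k\rangle-\Phi(z_k)\qquad\forall\,r,\ k. \tag{3.4}$$

Let $\rho(v)$ be the minimizer of
$$J(r)=\frac\tau2|r|^2-\langle r,v\rangle+\psi(g+r).$$
The optimality condition reads $T(v)\in\partial\psi(g+\rho(v))$. This subdifferential is the convex hull of the active $z_k$, and (i) is the monotonicity of $\partial\psi$.

To prove (ii), let $e=v-\sum\pi_kz_k$. Evaluating $J$ at the maximizer in the definition of $\Phi(v)$ gives an upper bound, and averaging (3.4) gives a lower bound:
$$\frac\tau2|\rho|^2-\langle\rho,e\rangle-\sum_k\pi_k\Phi(z_k)\;\le\;J(\rho)\;\le\;\frac\tau2L^2-\Phi(v).$$
Since $\langle\rho,e\rangle\le\frac\tau4|\rho|^2+\frac1\tau|e|^2$, (3.2) follows.

To prove (iii), fix $v$ and regard $y=g+\rho(v)$ as a function of $g$. It minimizes $\frac\tau2|y-g-v/\tau|^2+\psi(y)$, so it is 1-Lipschitz in $g$. Consider the values of $g$ for which the active indices at $y$ form a given set, and let $E$ be the span of the differences of the corresponding $z_k$. For these $g$, the point $y$ lies in a fixed affine space parallel to $E^\perp$, and
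$$g+v/\tau-y=T(v)/\tau\in z_k/\tau+E\qquad(k\text{ active}).$$
Thus $y$ is the orthogonal projection of $g+(v-z_k)/\tau$ onto that affine space. Lipschitz maps that agree on a measurable set have the same derivative almost everywhere on it. Hence $\operatorname{div}_g\rho=-\dim E$ almost everywhere, and Gaussian integration by parts gives
$$\mathbb E\dim E=-\mathbb E\langle g,\rho\rangle .$$

Let $\Sigma$ be a smallest set of indices such that $T(v)$ lies in the convex hull of $\{z_k:k\in\Sigma\}$, ties being broken in a fixed order, and let $s=|\Sigma|$. By Carathéodory's theorem, $s\le1+\dim E$. Let $\Pi_\Sigma$ be the orthogonal projector onto the span of $\{v-z_k:k\in\Sigma\}$. This span contains $\rho=(v-T(v))/\tau$, so
$$\mathbb Es\le1+\mathbb E\left(|\rho|\,|\Pi_\Sigma g|\right). \tag{3.5}$$
For any *fixed* index set $\Sigma'$ one has $\mathbb E\exp(|\Pi_{\Sigma'}g|^2/4)\le2^{|\Sigma'|/2}$. Summing over all such sets,
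$$\mathbb E\exp\left(\tfrac14|\Pi_\Sigma g|^2-s\log(\sqrt2\,m)\right)\le\sum_{\Sigma'}m^{-|\Sigma'|}=\left(1+\tfrac1m\right)^m\le \exp(1).$$
Jensen's inequality and $s\ge1$ yield $\mathbb E|\Pi_\Sigma g|^2\le4\ell\,\mathbb Es$. By (3.5),
$$\mathbb Es\le1+\left(4\ell\;\mathbb Es\;\mathbb E|\rho|^2\right)^{1/2}\le1+\tfrac12\mathbb Es+2\ell\,\mathbb E|\rho|^2,$$
which gives (3.3). ∎

We now apply this map to the rows of a matrix $U$ whose columns are test vectors. The starting point is a possibly dense scheme $XY$, in which $Y$ forms $N$ averages and $X$ interpolates them.

**Lemma 3.2** *Let $A$ be a diagonally dominant Stieltjes matrix. Let $X$ ($n\times N$) and $Y$ ($N\times n$) be substochastic matrices such that, for some $t>0$,*
$$\|D(I-XY)\mathbf v\|_1\le t\,\|A\mathbf v\|_1\qquad\forall\,\mathbf v. \tag{3.6}$$
*Let $U$ be an $n\times q$ matrix, $\beta>0$ and $0<\varepsilon\le1$. Assume one of the following:*

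*(a) $\varepsilon=1$, $\ \|AU\|_{D^{-1}}\le\beta$ and $\|(I-XY)U\|_D\le t\beta$;*

*(b) $\|AU\|_1\le\beta\sqrt V$, $\ XYU=U$, and $U_i$ is a row of $YU$ whenever $(AU)_i\ne0$.*

*Then there is a stochastic $n\times(N+1)$ matrix $p$ such that, with $\ell=\log(4N+4)$,*
$$\overline{nz}_D(p)\le C\ell^2/\varepsilon,\qquad\min_Z\|U-pZ\|_A^2\le C\varepsilon\,t\,\beta^2. \tag{3.7}$$

**Proof** Let $F=AU$. In both cases $\|F\|_1\le\beta\sqrt V$. Apply Lemma 3.1 to $z_0=0$ and the rows $z_1,\dots,z_N$ of $YU$, with
$$\tau=\frac{\varepsilon\,t\,\beta}{\sqrt{\ell V}}.$$
Write $\rho_i=\rho(U_i)$ for $i=0,\dots,n$. For $i\ge1$, let row $i$ of $p$ hold the $s(U_i)$ coefficients of the convex combination $T(U_i)$.

*The energy.* Put $\widetilde U_i=T(U_i)-T(0)$. Since $p\,\mathbf e=\mathbf e$, the matrix $\widetilde U$ has the form $pZ$. Further, $\widetilde U_0=0$ and $U_i-\widetilde U_i=\tau(\rho_i-\rho_0)$. By (2.4), (i) and $w_{ij}\ge0$, one has $\operatorname{tr}((U-\widetilde U)^tA\widetilde U)\ge0$. Therefore
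$$\|U-\widetilde U\|_A^2\le\operatorname{tr}\left((U-\widetilde U)^tAU\right)=\tau\sum_{i\ge1}\langle\rho_i-\rho_0,\,F_i\rangle . \tag{3.8}$$

*The Jensen defect.* Let $\phi_i=\Phi(U_i)-\Phi(0)$, and let $\xi_i$ be a subgradient of $\Phi$ at $U_i$, so that $|\xi_i|\le L$. As in Kato's inequality [11], convexity and (2.4) give
$$(A\phi)_i\le\langle\xi_i,F_i\rangle\le L|F_i| .$$
Moreover,
$$\sum_i(A\phi)_i=\sum_iw_{i0}\phi_i\ge\Big\langle\xi_0,\sum_iw_{i0}U_i\Big\rangle=\Big\langle\xi_0,\sum_iF_i\Big\rangle\ge-L\|F\|_1 .$$
Using $|a|=2a_+-a$, we obtain
$$\|A\phi\|_1\le3L\|F\|_1. \tag{3.9}$$

We use (3.2) at $v=U_i$, with $\pi_k=X_{ik}$ for $k\ge1$ and the remaining mass on $z_0$. By convexity $\Phi(z_k)-\Phi(0)\le(Y\phi)_k$, so the last bracket in (3.2) is at most $(XY\phi-\phi)_i$. Summing with the weights $d_i$ and using (3.6) and (3.9),
$$\frac1V\sum_id_i|\rho_i|^2\le2L^2+\frac{4\,\|(I-XY)U\|_D^2}{\tau^2V}+\frac{12\,tL\,\|F\|_1}{\tau V}\le2L^2+4\ell+\frac{12L\sqrt\ell}{\varepsilon}. \tag{3.10}$$
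The expectation of the right hand side is at most $C\ell/\varepsilon$. By (3.3), $\mathbb E\,\overline{nz}_D(p)\le C\ell^2/\varepsilon$.

*Conclusion.* By (3.2), $|\rho(z_k)|\le\sqrt2L$ for every $k$; this applies in particular to $\rho_0$. In case (a), the Cauchy–Schwarz inequality and (3.10) bound the expectation of (3.8) by $C\tau\sqrt{\ell V}\beta$. In case (b), $|\rho_i|\le\sqrt2L$ whenever $F_i\neq0$, so (3.8) is at most $2\sqrt2\,\tau L\|F\|_1$, and the same bound holds. It equals $C\varepsilon t\beta^2$.

Each of the two quantities in (3.7) exceeds three times the bound on its expectation with probability at most $1/3$. Hence some realization satisfies both inequalities. ∎

The bounds (3.7) do not depend on the number of test vectors, but they control only the sum of their errors. The next lemma converts this into a bound for every vector.

**Lemma 3.3** *Let $\mathbf f\mapsto\mathbf u(\mathbf f)\in\mathbb R^n$ be linear on a Euclidean space $\mathcal F$ of dimension $m\ge1$, and let $\theta>0$. Let $\mathcal P$ be a class of matrices such that, for every orthonormal family $\mathbf f_1,\dots,\mathbf f_q$, some $p\in\mathcal P$ satisfies*
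$$\sum_{j=1}^q\min_{\mathbf v}\|\mathbf u(\mathbf f_j)-p\mathbf v\|_A^2\le\theta q .$$
*Then there are $J\le1+\log_2m$ matrices in $\mathcal P$ whose concatenation $p=(p_1\ \cdots\ p_J)$ satisfies*
$$\min_{\mathbf v}\|\mathbf u(\mathbf f)-p\mathbf v\|_A^2\le2J\theta\,\|\mathbf f\|^2\qquad\forall\,\mathbf f\in\mathcal F .$$

**Proof** Choose $p_1$ for an orthonormal basis of $\mathcal F$. The quadratic form $\mathbf f\mapsto\min_{\mathbf v}\|\mathbf u(\mathbf f)-p_1\mathbf v\|_A^2$ has trace at most $\theta m$, so fewer than $m/2$ of its eigenvalues exceed $2\theta$. Let $\mathcal F_1$ be spanned by the other eigenvectors, and repeat the argument on $\mathcal F_1^\perp$.

After $J\le1+\log_2m$ steps, $\mathcal F$ is the orthogonal sum of spaces $\mathcal F_j$ on which the squared error of $p_j$ is at most $2\theta\|\mathbf f\|^2$. The triangle and Cauchy–Schwarz inequalities give the result. ∎

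We can now replace the ideal prolongation by a sparse one.

**Theorem 3.1** *Let $A$ be a diagonally dominant Stieltjes matrix, partitioned in any way with $N$ coarse nodes, $1\le N<n$. Let $D$ be a positive diagonal matrix, and let $t$ be the largest entry of $A_{11}^{-1}D_1\mathbf e$. For every $0<\varepsilon\le1$ there is a nonnegative $p$ with at most $(N+1)(1+\log_2N)$ columns such that*
$$\overline{nz}_D(p)\le C\varepsilon^{-1}\log^4(2N),\qquad K_D(p)^{1/2}\le K_D(p_A)^{1/2}+(\varepsilon t)^{1/2}. \tag{3.11}$$
*In particular, for every $0<\delta\le1$ there is a nonnegative $p$ with at most this number of columns and at most $C\delta^{-2}n\log^5n$ nonzero entries for which*
$$K_I(p)\le(1+\delta)\,K_I(p_A). \tag{3.12}$$

**Proof** Take $X=p_A$ and $Y=(0\ \ I)$. Then
$$I-XY=\begin{pmatrix}A_{11}^{-1}&0\\0&0\end{pmatrix}A,$$
and (3.6) holds because $A_{11}^{-1}$ is symmetric and nonnegative.

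Let $\mathbf u(\mathbf f)=p_AS^{-1}p_A^t\mathbf f$. We use the inner product defined by $D^{-1}$, and let $\mathcal F$ be the orthogonal complement of the null space of $p_A^t$, which has dimension $N$. If the $q$ columns of a matrix $F$ are orthonormal, then $U=p_AS^{-1}p_A^tF$ satisfies
$$XYU=U,\qquad AU=\begin{pmatrix}0\\p_A^tF\end{pmatrix},\qquad\|AU\|_1\le\|F\|_1\le\sqrt{qV},$$
where we used that $p_A$ is substochastic. This is case (b) of Lemma 3.2 with $\beta=\sqrt q$.

Apply that lemma with $\varepsilon/(2C(1+\log_2N))$ in place of $\varepsilon$, and then Lemma 3.3. We obtain a matrix $p$ with the stated number of columns and sparsity, such that
$$\min_{\mathbf v}\|\mathbf u(\mathbf f)-p\mathbf v\|_A^2\le\varepsilon t\,\|\mathbf f\|_{D^{-1}}^2$$
for $\mathbf f\in\mathcal F$, and hence for all $\mathbf f$. By (2.3), $\|A^{-1}\mathbf f-\mathbf u(\mathbf f)\|_A^2\le K_D(p_A)\|\mathbf f\|^2_{D^{-1}}$. This proves (3.11).

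For $D=I$, let $K=K_I(p_A)=\|A_{11}^{-1}\|_2$. The entries of $\exp(-sA_{11})\mathbf e$ are at most $\min(1,\sqrt n\,e^{-s/K})$. Integrating over $s>0$ gives $t\le K(1+\frac12\log n)$. The choice $\varepsilon=\delta^2/(9(1+\frac12\log n))$ yields (3.12). ∎

Nodal values are not the best coarse unknowns. For the Laplacian on the unit cube, nodal values on a fixed coarse grid lose their effect as the fine mesh is refined, whereas cell averages do not. To approach the bound (2.2), we therefore need averages adapted to an arbitrary graph. We obtain them from the associated random walk.

Let $\bar A$ be the matrix on $\{0,\dots,n\}$ that extends $A$ by a zero row $0$ and by the entries $\bar a_{i0}=-w_{i0}$. The matrices
$$H_s=\exp(-s\bar A),\qquad G_s=(I+s\bar A)^{-1}=\int_0^\infty e^{-\sigma}H_{s\sigma}\,d\sigma$$
are stochastic and commute. Deleting row and column $0$ from any product of them gives the same product with $A$ in place of $\bar A$.

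We write $M(i)$ for row $i$ of a matrix $M$, and $M(i,\mathcal S)$ for the sum of its entries in the columns of a set $\mathcal S$. For probability vectors, $\operatorname{tv}(\mu,\nu)=\sum_j(\mu_j-\nu_j)_+$. The following lemma is a version of the entropy method of [3, 10].

**Lemma 3.4** *Let $0<s<t\le t'$, $\eta=s/t$ and $b=\log(n+1)$. Let $M$ be either $H_s$ or $G_s$, and put*
$$\alpha_i=\sum_jM_{ij}\operatorname{tv}\left(G_t(i),G_t(j)\right).$$
*Then every entry of $G_{t'}\alpha$ is at most $\eta+\sqrt{\eta b}$.*

**Proof** We have, entrywise,
$$G_t\ge(1-\eta)MG_t. \tag{3.13}$$
Indeed, the integral formula gives $H_sG_t\le e^\eta G_t$, while $G_t-(1-\eta)G_sG_t=\eta G_s$. The same inequality holds with $G_{t'}$ in place of $G_t$. Hence corresponding rows of $G_t$ and $MG_t$, and of $G_{t'}$ and $MG_{t'}$, are at distance at most $\eta$.

Let $h_i\in[0,b]$ be the entropy of $G_t(i)$. By (3.13) and concavity, the entropy of $(MG_t)(i)$ is at most $h_i+\eta b$. Denoting relative entropy by $\operatorname{KL}$, we thus have
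$$I_i:=\sum_jM_{ij}\operatorname{KL}\left(G_t(j)\,\|\,(MG_t)(i)\right)\le h_i+\eta b-(Mh)_i .$$
The entries of $G_{t'}(h-Mh)=(G_{t'}-MG_{t'})h$ are at most $\eta b$. The average of the $I_i$ with respect to any row of $G_{t'}$ is therefore at most $2\eta b$. Pinsker's inequality $\operatorname{tv}\le\sqrt{\operatorname{KL}/2}$ gives $\alpha_i\le\eta+\sqrt{I_i/2}$, and Jensen's inequality completes the proof. ∎

We next show that, after a time not much larger than $1/\lambda_{N+1}$, the walk has a fixed probability of restarting from one of $N+1$ distributions. The splitting in the last step of the proof is the regeneration device of [1, 19].

**Lemma 3.5** *Let $A$ be a diagonally dominant Stieltjes matrix and $1\le N<n$. There are substochastic matrices $X$ and $Y$, with inner dimension at most $N+1$, such that the absolute row sums and column sums of $(I-XY)A^{-1}$ are at most*
$$t=C\log^4n\,/\,\lambda_{N+1}.$$

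**Proof** Put $\eta=2^{-16}/\log(n+1)$ and
$$s_0=\frac{\log(8\sqrt n)}{\lambda_{N+1}},\qquad s_1=s_0/\eta,\qquad s_2=s_1/\eta,$$
and abbreviate $H=H_{s_0}$, $G'=G_{s_1}$, $G''=G_{s_2}$. Let
$$\alpha_i'=\sum_jH_{ij}\operatorname{tv}(G'(i),G'(j)),\qquad\alpha_i''=\sum_jG'_{ij}\operatorname{tv}(G''(i),G''(j)).$$
Call a node *good* if $\alpha_i'+\alpha_i''\le\frac1{32}$. By Lemma 3.4, the entries of $G''(\alpha'+\alpha'')$ are at most $\frac1{64}$. Every row of $G''$ therefore gives mass at least $\frac12$ to the good nodes.

*Clusters.* For a good node $i$, let $\mathcal B_i=\{j:\operatorname{tv}(G'(i),G'(j))\le\frac18\}$. Then $H(i,\mathcal B_i)\ge\frac34$. Choose a maximal family of good nodes $i_1,\dots,i_m$ whose sets $\mathcal B_{i_k}$ are disjoint. By maximality, the good nodes can be partitioned into sets $\mathcal S_1,\dots,\mathcal S_m$ with
$$\operatorname{tv}(G'(i),G'(i_k))\le\tfrac14\qquad(i\in\mathcal S_k). \tag{3.14}$$

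We claim that $m\le N+1$. Write $\exp(-s_0A)=M_0+M_1$, where $M_0$ has rank at most $N$ and $\|M_1\|_2\le1/(8\sqrt n)$. Then
$$H=\begin{pmatrix}1&0\\\mathbf e-M_0\mathbf e&M_0\end{pmatrix}+\begin{pmatrix}0&0\\-M_1\mathbf e&M_1\end{pmatrix}.$$
The first term $\widehat H$ has rank at most $N+1$, and the second has absolute row sums at most $\frac14$. The $m\times m$ matrix with entries $H(i_k,\mathcal B_{i_l})$ is substochastic, with diagonal entries at least $\frac34$. The matrix with entries $\widehat H(i_k,\mathcal B_{i_l})$ is therefore strictly diagonally dominant. It thus has rank $m$, which proves the claim.

*A common lower bound in each cluster.* Fix $k$ and let $\mu=G'(i_k)$ and $\nu=G''(i_k)$. For $i\in\mathcal S_k$, (3.14) gives $\sum_j\min(G'_{ij},\mu_j)\ge\frac34$. Hence, for every node $l$,
$$(G'G'')_{il}\ge\sum_j\min(G'_{ij},\mu_j)\left(\nu_l-(\nu_l-G''_{jl})_+\right)\ge\tfrac34\nu_l-\sum_j\mu_j\,(\nu_l-G''_{jl})_+ .$$
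The right hand side does not depend on $i$, and its sum over $l$ is $\frac34-\alpha''_{i_k}\ge\frac12$. Normalizing its positive part, we obtain a probability vector $y_k$ with $(G'G'')(i)\ge\frac12y_k$ for all $i\in\mathcal S_k$. Consequently, for every node $i$,
$$(G''G'G'')(i)\ge\sum_k(X_0)_{ik}\,y_k,\qquad(X_0)_{ik}:=\tfrac12G''(i,\mathcal S_k), \tag{3.15}$$
and the row sums of $X_0$ are at least $\frac14$.

*Splitting.* We now delete the node $0$. Let $Y$ have the rows $y_k$, and let
$$M=(I+s_1A)^{-1}(I+s_2A)^{-2},\qquad R=M-X_0Y .$$
Before the deletion, the difference of the two sides of (3.15) is nonnegative with sum $1-(X_0\mathbf e)_i$. Hence $0\le R\le M$ entrywise, and
$$R\mathbf e\le\mathbf e-X_0\mathbf e\le\tfrac34\mathbf e .$$
It follows that $X=(I-R)^{-1}X_0$ is substochastic, and that
$$(I-XY)A^{-1}=(I-R)^{-1}\,(I-M)A^{-1}. \tag{3.16}$$

The matrices $(I+sA)^{-1}$ are symmetric and substochastic, and $(I-(I+sA)^{-1})A^{-1}=s(I+sA)^{-1}$. By telescoping, $(I-M)A^{-1}$ is nonnegative with row and column sums at most $s_1+2s_2\le C\log^3n/\lambda_{N+1}$.

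The row sums of $R^j$ are at most $(3/4)^j$. Its column sums are at most $\min(1,n(3/4)^j)$, because $R\le M$. The row and column sums of $(I-R)^{-1}$ are thus at most $C\log n$, and (3.16) gives the result. ∎

We arrive at the main result.

**Theorem 3.2** *Let $A$ be a diagonally dominant Stieltjes matrix of order $n$, and let $1\le N<n$. There is a nonnegative matrix $p$ of full column rank, with at most $(N+2)(1+\log_2n)$ columns and at most $Cn\log^3n$ nonzero entries, such that*
$$0\;\le\;\mathbf f^t\left(A^{-1}-p\,(p^tAp)^{-1}p^t\right)\mathbf f\;\le\;\frac{C\log^5n}{\lambda_{N+1}}\;\mathbf f^t\mathbf f\qquad\forall\,\mathbf f . \tag{3.17}$$

**Proof** Let $D=I$, and take $X$, $Y$ and $t$ from Lemma 3.5. The bound on the column sums is (3.6). The bounds on the row and column sums together give $\|(I-XY)A^{-1}\|_2\le t$.

If $F$ has $q$ orthonormal columns, then $U=A^{-1}F$ satisfies case (a) of Lemma 3.2 with $\beta=\sqrt q$. Lemma 3.3 therefore applies on $\mathcal F=\mathbb R^n$, with $\mathbf u(\mathbf f)=A^{-1}\mathbf f$ and $\theta=Ct$. Here $\mathcal P$ is the class of nonnegative matrices with at most $N+2$ columns and at most $Cn\log^2n$ nonzero entries. The resulting $p$ has $K_I(p)\le Ct\log n$. Deleting dependent columns completes the proof. ∎

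Applying (3.17) to $\mathbf f=A\mathbf u$ gives the case $\gamma=1$, $\Gamma=C\log^5n$ of
$$\min_{\mathbf v}|\mathbf u-p\mathbf v|\le\Gamma\,\left|(A/\lambda_{N+1})^\gamma\,\mathbf u\right|\qquad\forall\,\mathbf u, \tag{3.18}$$
whereas the weak approximation property is the case $\gamma=\frac12$. The next theorem shows that the order $\gamma=1$ cannot be raised, and that positive definiteness alone is not enough. In either case about $nN$ parameters are needed, whatever the constant.

**Theorem 3.3** *Let $N$ divide $n$, let $z+NN'<N(n-N)$, and let $\Gamma>0$. If $\gamma>1$, there is a diagonally dominant Stieltjes matrix of order $n$ for which no $p$ with at most $N'$ columns and $z$ nonzero entries satisfies (3.18). If $\gamma>0$, there is a symmetric positive definite matrix with the same property.*

**Proof** Split the nodes into $N$ groups of equal size, and let the columns of $W$ be their normalized indicator vectors. Then $A_0=I-WW^t$ has nonpositive offdiagonal entries and zero row sums.

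Let $\mathcal X$ be the set of all products $A_0\,p\,Z$, where $p$ is an $n\times N'$ matrix with at most $z$ nonzero entries and $Z$ is any $N'\times N$ matrix. It is invariant under scalar multiplication, and it lies in the space $\{X:W^tX=0\}$, of dimension $N(n-N)$. It is a finite union of polynomial images of $\mathbb R^{z+NN'}$. Each image lies in an algebraic hypersurface of that space, because its coordinates outnumber the variables and are hence algebraically dependent. Thus $\overline{\mathcal X}$ has empty interior.

The linear map $B\mapsto A_0BW$ sends the symmetric matrices onto this space, and the diagonally dominant Stieltjes matrices have nonempty interior. We may therefore choose such a matrix $B$ with $X_*=A_0BW\notin\overline{\mathcal X}$.

Let $A=A_0+\delta B$, so that $\lambda_N=\mathcal O(\delta)$ and $\lambda_{N+1}\ge1$. By first order perturbation theory, the first $N$ eigenvectors span the range of $W+X_\delta$, where $W^tX_\delta=0$ and $X_\delta=-\delta X_*+\mathcal O(\delta^2)$. If (3.18) holds, then $pZ=W+X_\delta+\mathcal O(\delta^\gamma)$ for some $Z$, whence
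$$-\delta^{-1}A_0\,p\,Z=X_*+\mathcal O(\delta+\delta^{\gamma-1}).$$
For $\gamma>1$ and small $\delta$, this contradicts $X_*\notin\overline{\mathcal X}$.

For the second statement, let $A$ be $\delta I$ plus the orthogonal projector onto the orthogonal complement of the range of $W+X_*$. Then (3.18) gives $A_0\,p\,Z=X_*+\mathcal O(\delta^\gamma)$, which is again impossible for small $\delta$. ∎

The matrices used in this proof are dense. We do not claim the same lower bound for sparse ones.

**Model problem analysis**

Consider a 7 point discretization of
$$-\partial_xa_x\partial_xu-\partial_ya_y\partial_yu-\partial_za_z\partial_zu=f$$
on the unit cube, with Dirichlet conditions and uniform mesh size $h$. We assume only that every edge coefficient is at least $1$. No upper bound is imposed, and jumps and anisotropy may vary from one edge to the next.

With the usual scaling by $h^{-2}$, the matrix $A$ dominates the discrete Laplacian, so that $\lambda_{N+1}\ge4(N+1)^{2/3}$. Taking $N\approx H^{-3}$, Theorem 3.2 gives $\mathcal O(H^{-3}\log n)$ nonnegative basis vectors with mean overlap $\mathcal O(\log^3n)$. The Galerkin solution $\mathbf u_H$ satisfies
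$$|\mathbf u-\mathbf u_H|\le CH^2\log^5n\;|\mathbf f|,\qquad\|\mathbf u-\mathbf u_H\|_A\le CH\log^{5/2}n\;|\mathbf f| .$$
The bounds on dimension, overlap and error are all independent of the contrast and of the number of highly conducting channels.

## 4 Practical issues

### 4.1 Two-grid convergence, eigenvalues and storage

Let $K=K_I(p)$. The two-grid method with $\nu$ pre- and $\nu$ post-smoothing Richardson steps of length $1/\lambda_n$ has an energy norm convergence factor of at most
$$K\lambda_n\max_{0\le\xi\le1}\xi(1-\xi)^{2\nu}\le\frac{K\lambda_n}{2\nu+1}.$$
This is the rate in $\nu$ that the classical theory obtains under full regularity.

By Weyl's inequality, the Ritz values $\tilde\lambda_j$ of $A$ on the range of $p$ satisfy $0\le\lambda_j^{-1}-\tilde\lambda_j^{-1}\le K$.

The approximation of $A^{-1}$ in (3.17) is described by $\mathcal O(n\log^3n+N^2\log^2n)$ numbers, even when $A$ is dense. The truncated eigenvector expansion needs $nN$.

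### 4.2 Row lengths and the coarse grid matrix

Our sparsity bounds concern the mean row length. For $D\ne I$ the mean in (3.11) is weighted, and it bounds the total number of entries only up to the factor $\max d_i/\min d_i$. The matrix $p^tAp$ can be applied in factored form with $\mathcal O(nz(A)+nz(p))$ operations, but it need not be sparse when assembled.

Long rows can be traded for columns. At most $nz(p)/s$ rows have more than $s$ entries. Replace them by zero and append the corresponding unit vectors as new columns. The range of $p$ can only grow, every row has at most $s$ entries, and the assembled coarse matrix has at most $s^2nz(A)$ entries.

### 4.3 Several levels

Concatenate the prolongations of Theorem 3.2 for $N=1,2,4,\dots$ and for $N=n-1$. This gives one matrix with $\mathcal O(n\log^4n)$ nonzero entries such that, for every $N$, the span of its first $\mathcal O(N\log n)$ columns satisfies the bound (3.17). The coarse spaces can thus be chosen nested.

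This does not yet verify the assumptions of the V cycle theorem in [18] on every level. We have no bound on the conditioning of the basis, and hence none on the efficiency of point smoothing on the coarse levels. The Galerkin matrices need not be M-matrices either, so the construction cannot simply be repeated on them. It also remains open whether one unknown per coarse node suffices in Theorem 3.1.

### 4.4 Set-up

The proofs describe a randomized procedure based on solves with $A$, eigenvector computations and convex minimization. We make no claim about its cost, have not optimized the logarithmic factors, and report no numerical experiments.

The step closest to existing practice is Lemma 3.2(b). It fits, in the mean square sense, any number of test vectors from the range of $p_A$. It does so with one stochastic prolongation that has $N+1$ columns and mean row length $\mathcal O(\varepsilon^{-1}\log^2(2N))$.
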